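# Local Corrections for Asymmetric Forward-Backward-Adjoint Splitting: A Converse Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Asymmetric forward-backward-adjoint splitting (AFBA) solves $0\in Az+Cz+Mz$ by a resolvent step followed by a correction. Latafat and Patrinos made its stepsize constant, which removes the need for global coordination, and proved convergence under a matrix inequality. We prove a converse for $C=0$ and skew-symmetric $M$. Suppose that $M$ and the preconditioner are local on a connected network of diameter at least 24. Let each agent correct by an arbitrary continuous homogeneous function of the current residuals in its neighborhood. Then convergence holds for every maximally monotone $A$ admitting a solution if and only if the scheme is AFBA with constant stepsize and satisfies that inequality. Allowing one global scalar stepsize adds exactly the dynamic version of AFBA. For the associated primal-dual algorithms, a single agent with a nonconstant, continuous, scale-invariant stepsize causes geometric divergence on a linear feasibility problem. We also find the exact convergence condition of constant-stepsize AFBA for $C=0$ and every monotone $M$.

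## 1 Introduction

This paper concerns methods for the monotone inclusion

$$0\in Az+Cz+Mz,\qquad z\in\mathbb R^p, \tag{1}$$

with $A$ maximally monotone, $C$ cocoercive, and $M$ linear and monotone. Let $H=P+K$, with $P\succ0$ and $K$ skew-symmetric, and let $S\succ0$. AFBA [9] is the iteration

$$\bar z^k=(H+A)^{-1}(H-M-C)z^k,\qquad z^{k+1}=z^k+\alpha_kS^{-1}N(\bar z^k-z^k), \tag{2}$$

where $N:=H+M^\top$. Its correction is related to the projection methods of [16], and it was generalized in [7].

In [9] the stepsize $\alpha_k$ is computed from norms of the whole residual $\bar z^k-z^k$. On a network this requires all agents to communicate at every iteration. Latafat and Patrinos [10] take $\alpha_k\equiv1$ instead and derive a family of primal-dual algorithms from this variant. If $C$ is cocoercive with respect to $\|\cdot\|_U$ and $V$ is a linear map with $V\circ C=C$, they prove convergence [10, Thm. 3.4] under

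$$2P-\tfrac12VUV^\top-D\succ0,\qquad D:=N^\top S^{-1}N. \tag{3}$$

One could hope to improve this result by weakening (3), by changing the correction matrix, or by letting each agent adapt its step to the residuals it can see. The last option includes agentwise dynamic stepsizes and non-Euclidean steps.

We show that for skew-symmetric $M$, $C=0$ and networks of diameter at least 24, none of these is possible with continuous, homogeneous, memoryless rules (*cf.* Theorem 2.1). Convergence for all $A$ forces the correction to be linear, to have the form $S^{-1}(H+M^\top)$ with $S\succ0$, and to satisfy (3). No Lyapunov function is assumed.

The main difficulty is linearity. Some nonlinear local corrections converge on every affine problem (*cf.* Example 1), so an eigenvalue computation cannot exclude them. We exclude them by making the iterates drift along the solution set while the residual is tiny.

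Earlier sharpness results for this family treat particular primal-dual members. Enlarged stepsize ranges appear in [2, 3, 12], with linear examples of tightness in [3, 12]. They concern operators $A$ with a primal-dual block structure. The closest converse results that we know are Ryu's uniqueness theorem for Douglas–Rachford splitting [15] and the characterization of averaged frugal splittings in [1]. Both assume from the outset that the algorithm combines its vectors linearly.

Several of our tools have precedents. The Lyapunov function in Example 1 comes from nonlinear preconditioning [11, 13]. Counterexamples assembled from nested convex sets occur in [5], category arguments for nonexpansive maps in [14], and the use of several copies of a system to make a stability test exact in [8].

Section 2 states the main theorem. Section 3 treats linear corrections and the sharpness of (3), including cases with $C\neq0$ or with $M$ not skew-symmetric. Section 4 proves linearity. Section 5 gives counterexamples for the primal-dual algorithms of [10] on separable convex problems.

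### Notation and Background

We write $Q\succ0$ if $Q$ is symmetric positive definite. For any symmetric $Q$, definite or not, $\|z\|_Q^2:=\langle z,Qz\rangle$. The symmetric part of $M$ is $M_s$, and $\Pi_Z$ is the projection onto $Z$.

A map $C$ is cocoercive with respect to $\|\cdot\|_U$ if $\langle Cz-Cz',z-z'\rangle\ge\|Cz-Cz'\|^2_{U^{-1}}$ for all $z,z'$. It is *firmly nonexpansive* if this holds with $U=\mathrm{Id}$. The firmly nonexpansive maps form a convex set and are exactly the resolvents of maximally monotone operators. For these and other standard facts see [4].

A map $\Phi$ is *homogeneous* if $\Phi(\rho\xi)=\rho\Phi(\xi)$ for all real $\rho$. A function $\alpha$ defined away from the origin is *scale invariant* if $\alpha(\rho\xi)=\alpha(\xi)$ for all $\rho\ne0$.

Put $w^\circ(t)=(\cos t,\sin t,\cos2t,\sin2t)$. A *loop* is a curve $c(t)=b+Bw^\circ(t)$, and $\operatorname{av}$ denotes the average over $t\in[0,2\pi]$.

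## 2 A General Framework for Correction Steps

We keep the first step of (2), with $C=0$, and leave the second one free.

> **Algorithm 1** Resolvent step with a general correction
>
> **Require:** $z^0\in\mathbb R^p$.
> **for** $k=0,1,\dots$ **do**
> $\quad\xi^k=(H+A)^{-1}(H-M)z^k-z^k$
> $\quad z^{k+1}=z^k+\alpha(\xi^k)\Phi(\xi^k)$, with $z^{k+1}=z^k$ if $\xi^k=0$

We call Algorithm 1 *convergent* if its iterates converge to a point of $\operatorname{zer}(A+M)$ for every $z^0$ and every maximally monotone $A$ for which this set is nonempty. The rules $\alpha$ and $\Phi$ may depend on $H$ and $M$, but not on $A$.

**Assumption I.**

*(i) $H=P+K$ with $P\succ0$, and $K$ and $M$ are skew-symmetric.*

*(ii) $\Phi:\mathbb R^p\to\mathbb R^p$ is continuous and homogeneous.*

*(iii) $\alpha:\mathbb R^p\setminus\{0\}\to(0,\infty)$ is continuous and scale invariant.*

Suppose that the coordinates are partitioned into nonempty blocks, one for each vertex (*agent*) of an undirected graph. Let $\mathcal N_i$ consist of agent $i$ and its neighbors. A map on $\mathbb R^p$ is *local* if block $i$ of its value depends only on the blocks of its argument in $\mathcal N_i$.

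**Assumption II** (Locality). *The graph is connected and has diameter at least 24. The maps $H$, $M$ and $\Phi$ are local.*

Rules that use $r$ rounds of communication are covered by passing to the $r$-th power of the graph, provided the diameter is at least $24r$. The number 24 has not been optimized.

**Theorem 2.1** (Converse theorem). *Let Assumptions I and II hold. Algorithm 1 is convergent if and only if there is $S\succ0$ such that, with $D$ as in (3),*

$$\Phi=S^{-1}(H+M^\top)\qquad\text{and}\qquad\alpha(\xi)\|\xi\|_D^2<2\|\xi\|_P^2\quad\text{for all }\xi\neq0. \tag{4}$$

The proof is given in Sections 3 and 4. We first describe three special cases.

**No global coordination.** For $\alpha\equiv1$, condition (4) describes AFBA with constant stepsize and $2P-D\succ0$. This is (3) for $C=0$ and $V=0$. Thus [10, Thm. 3.4] already contains every convergent local scheme in this class.

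**One global scalar.** In general (4) says that $\alpha(\xi)=\lambda(\xi)\|\xi\|_P^2/\|\xi\|_D^2$ with $\lambda(\xi)\in(0,2)$. This is the dynamic stepsize of [9], with a relaxation parameter that may depend on the residual.

**Agentwise stepsizes.** Let $\alpha\equiv1$, and let block $i$ of $\Phi(\xi)$ be $\alpha_i(\xi)G_i\xi$ for a scalar rule $\alpha_i$ and a matrix $G_i$. Convergence forces this map to be linear. A linear map whose value always lies in the span of $G_i\xi$ is a multiple of $G_i$. Hence $\alpha_i$ is constant wherever $G_i\xi\ne0$.

As in [10, Thm. 3.4], the operator $A$ is not required to be separable across agents. Separable problems are the subject of Section 5. Rules with memory or explicit time dependence, such as the variable metrics of [6], are outside the framework.

## 3 Linear Corrections and the Matrix Inequality

Locality is not used in this section. The matrix $N$ is invertible because its symmetric part is $P+M_s\succ0$. The first step of (2) is continuous in $z$, and it maps $z$ to $z+\xi$ if and only if

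$$-H\xi-Mz-Cz\in A(z+\xi). \tag{5}$$

For any $z,\xi,c$ and $a=-H\xi-Mz-c$, expanding the inner product gives

$$\langle a,z+\xi\rangle=-\langle N\xi,z\rangle-\|\xi\|_P^2-\|z\|^2_{M_s}-\langle c,z+\xi\rangle. \tag{6}$$

The next lemma allows us to prescribe the residual map in place of $A$.

**Lemma 3.1** (Residual maps). *Let Assumption I(i) hold, let $C=0$, and put $W=N^{-\top}PN^{-1}$. As $A$ ranges over the maximally monotone operators, the map $Rz=N(z-\bar z)$ ranges over all maps $R:\mathbb R^p\to\mathbb R^p$ with*

$$\langle Rz-Rz',z-z'\rangle\ge\|Rz-Rz'\|_W^2\qquad\text{for all }z,z'. \tag{7}$$

*Moreover, $\operatorname{zer}R=\operatorname{zer}(A+M)$.*

*Proof.* Given any map $R$, put $\xi(z)=-N^{-1}Rz$. By (6), applied to differences, (7) holds if and only if the set
$$\{(z+\xi(z),\,-H\xi(z)-Mz)\mid z\in\mathbb R^p\}$$
is monotone. If $R$ comes from $A$, this set lies in the graph of $A$. Conversely, if the set is monotone, then by (5) any maximally monotone extension of it produces $R$. The last claim is (5) with $\xi=0$. □

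**Lemma 3.2.** *Let Assumption I hold.*

*(i) If Algorithm 1 is convergent, then $0<\alpha(\xi)\langle N\xi,\Phi(\xi)\rangle<2\|\xi\|_P^2$ for all $\xi\ne0$.*

*(ii) If $\Phi$ is linear, then Algorithm 1 is convergent if and only if (4) holds for some $S\succ0$.*

*Proof.* (i) The map $Rz=\langle N\xi,z\rangle N\xi/\|\xi\|_P^2$ satisfies (7). For this map each iteration multiplies $\langle N\xi,z^k\rangle$ by
$$1-\alpha(\xi)\langle N\xi,\Phi(\xi)\rangle/\|\xi\|_P^2.$$
Convergence requires this factor to lie in $(-1,1)$.

(ii) Suppose that Algorithm 1 is convergent, and write $\Phi=YN$. Then $z^{k+1}=z^k-\alpha(\xi^k)YRz^k$. If $J=Y-Y^\top\neq0$, then $\operatorname{tr}(YJ)=-\frac12\operatorname{tr}(J^\top J)<0$. Choose $\kappa>0$ with $\operatorname{tr}(Y(J+\kappa\,\mathrm{Id}))<0$. For small $\varepsilon>0$ the map $R=\varepsilon(J+\kappa\,\mathrm{Id})$ satisfies (7), and its only zero is the origin.

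The matrix $YR$ has an eigenvalue $\nu$ with negative real part. Each iteration multiplies the pairing of $z^k$ with a corresponding left eigenvector by $1-\alpha(\xi^k)\nu$, which has modulus greater than one. This contradicts convergence. Hence $Y$ is symmetric, and (i) yields (4) with $S=Y^{-1}\succ0$.

Conversely, assume (4) and let $z^\star$ be a solution. By (7),
$$\|z^{k+1}-z^\star\|_S^2\le\|z^k-z^\star\|_S^2-\alpha(\xi^k)\big(2\|\xi^k\|_P^2-\alpha(\xi^k)\|\xi^k\|_D^2\big).$$
By compactness of the unit sphere, the subtracted term is at least a fixed positive multiple of $\|\xi^k\|^2$. Thus $\xi^k\to0$, every cluster point is a solution, and Fejér monotonicity gives convergence. □

When $M$ has a nonzero symmetric part, (3) can be conservative. For $C=0$ the exact condition is as follows.

**Theorem 3.3** (Exact condition). *Let $M$ be monotone, $C=0$, $S\succ0$ and $G=S^{-1}N$. Iteration (2) with $\alpha_k\equiv1$ converges to a solution, for every $z^0$ and every maximally monotone $A$ admitting one, if and only if*

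$$S-M_s\succ0\qquad\text{and}\qquad Y:=2P-D+\tfrac12G^\top M_sG\succ0. \tag{8}$$

*Proof.* Let $z^\star$ be a solution. Monotonicity of $A$ and (6) give
$$\|z^{k+1}-z^\star\|_S^2\le\|z^k-z^\star\|_S^2-\|\xi^k\|^2_{2P-D}-2\|z^k-z^\star\|^2_{M_s}.$$
Since $\|z^k-z^\star\|_{M_s}^2+\|z^{k+1}-z^\star\|_{M_s}^2\ge\frac12\|G\xi^k\|_{M_s}^2$, we obtain

$$\|z^{k+1}-z^\star\|_{S-M_s}^2\le\|z^k-z^\star\|_{S-M_s}^2-\|\xi^k\|_Y^2. \tag{9}$$

Under (8), convergence follows as in Lemma 3.2.

For necessity, suppose that $\|\xi\|_Y^2\le0$ for some $\xi\ne0$. Put $z=-\frac12G\xi$ and $a=-H\xi-Mz$. By (6), $\langle a,z+\xi\rangle=-\frac12\|\xi\|_Y^2\ge0$, so the span of $(z+\xi,a)$ is a monotone set. For a maximally monotone extension $A$ of it, the origin is a solution and the iterates alternate between $z$ and $-z$. Thus $Y\succ0$ is necessary.

Now let $A$ be the normal cone of $\{0\}$, so that $z^\star=0$ and $\xi^k=-z^k$. Summing (9) and using $z^k\to0$ gives $\|z^0\|^2_{S-M_s}\ge\|z^0\|_Y^2$ for every $z^0$. □

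For example, if $p=1$ and $H=M=1$, then (3) requires $S>2$, whereas (8) requires only $S>1$.

The cocoercive term in (3) is also sharp, provided the guarantee is to hold for two copies of the space.

**Proposition 3.4.** *Let $M$ be skew-symmetric and $U\succ0$, and suppose that $2P-\frac12U-D$ has a negative eigenvalue. Replace each of $H,M,S,U$ by the block diagonal matrix with two copies of it. Then there are linear maps $A,C$ on $\mathbb R^{2p}$, with $A$ monotone and $C$ cocoercive with respect to $\|\cdot\|_U$, for which (2) with $\alpha_k\equiv1$ has a nonconvergent trajectory.*

*Proof.* Identify $\mathbb R^{2p}$ with $\mathbb C^p$, keeping the real inner product. Choose $\xi\in\mathbb R^p$ with $\|\xi\|^2_{2P-U/2-D}<0$. Put
$$\zeta=-\tfrac12+\mathrm iy,\qquad z=\zeta S^{-1}N\xi,\qquad z'=z+\xi.$$
The difference $\|z'\|_U^2-\|z\|_U^2$ does not depend on $y$. Hence $\|z'\|_U-\|z\|_U\to0$ as $y\to\infty$.

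Choose a complex-linear $\|\cdot\|_U$-isometry $O$ with $Oz=-\|z\|_Uz'/\|z'\|_U$. Then $C=\frac12U(\mathrm{Id}+O)$ is cocoercive with respect to $\|\cdot\|_U$, and
$$\langle Cz,z'\rangle=-\tfrac14\|\xi\|_U^2+\tfrac14(\|z'\|_U-\|z\|_U)^2.$$
For $a=-H\xi-Mz-Cz$ and large $y$, identity (6) gives
$$\langle a,z'\rangle=-\tfrac12\|\xi\|^2_{2P-U/2-D}+o(1)>0.$$
Therefore $A=aa^*/(a^*z')$ is monotone and $Az'=a$. By (5) and complex linearity, the iterates from $z$ are $(1+1/\zeta)^kz$. The factor has modulus one and differs from one. □

## 4 Convergent Local Corrections Are Linear

We begin with a test for linearity that involves only two frequencies.

**Lemma 4.1.** *Let $\chi$ be a continuous homogeneous map between finite-dimensional spaces. If $\operatorname{av}\chi(c)=0$ for every loop $c$ with $\operatorname{av}c=0$, then $\chi$ is linear.*

*Proof.* It suffices to treat one real component of $\chi$ on a plane, which we identify with $\mathbb C$. Let $\chi_n$ be its Fourier coefficients on the unit circle. They vanish for even $n$ because $\chi$ is odd.

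Take $c=\zeta+\rho\zeta^2$, with $\zeta=e^{\mathrm it}$ and $0<\rho<1$. The function $\vartheta\mapsto\operatorname{av}\chi(e^{\mathrm i\vartheta}c)$ vanishes. Its Fourier coefficient of order $2k+1$ is $\chi_{2k+1}$ times
$$\operatorname{av}\big(c^{k+1}\bar c^{\,-k}\big)=\operatorname{av}\big(\zeta^{2k+1}(1+\rho\zeta)^{k+1}(1+\rho/\zeta)^{-k}\big)=\binom{-k}{2k+1}\rho^{2k+1}+O(\rho^{2k+3}).$$
For $k\ge1$ this is nonzero when $\rho$ is small. So only $\chi_1$ and $\chi_{-1}$ can be nonzero, and $\chi$ is linear on the plane. □

Until the end of the proof of Theorem 2.1, we suppose that Assumptions I and II hold and that Algorithm 1 is convergent.

### A Reduced Iteration

Let $E:\mathbb R^q\to\mathbb R^p$ be linear and injective, and fix $\gamma>0$ with $\gamma\|E^\top PE\|\le1$. Let $\mathcal F$ be the set of firmly nonexpansive maps on $\mathbb R^q$. Under locally uniform convergence it is a complete metric space.

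For $F\in\mathcal F$ the map $Rz=\gamma NE\,F(E^\top N^\top z)$ satisfies (7), and it has a zero whenever $F$ does. Start from $z^0=0$ and put $s^k=E^\top N^\top z^k$. Algorithm 1 becomes

$$z^{k+1}=z^k-a_k\Phi(EFs^k),\qquad s^{k+1}=s^k-a_k\phi(Fs^k), \tag{10}$$

where $\phi(v):=E^\top N^\top\Phi(Ev)$. The steps $a_k=\gamma\alpha(EFs^k)$ lie in a fixed compact subset of $(0,\infty)$. Each iterate depends continuously on $F$. By Lemma 3.2(i), $\langle v,\phi(v)\rangle>0$ for $v\ne0$.

**Definition 4.2.** *A map $F\in\mathcal F$ stops at $(\hat s,n)$ if $s^k\to\hat s$ and $F=\kappa(\mathrm{Id}-\Pi_Z)$ on an open neighborhood $\mathcal V$ of $\hat s$. Here $\kappa\ge0$, and $Z$ is a closed ball or half-space with $\hat s$ on its boundary and outer unit normal $n$ there.*

After such a trajectory has almost stopped, an arbitrarily small perturbation can set it in motion again.

**Lemma 4.3** (Restart). *Let $F$ stop at $(\hat s,n)$, and let $F'\in\mathcal F$ satisfy*

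$$\langle n,\phi(v)\rangle>0\quad\text{for all $v$ in the segment }[n,F'\hat s]. \tag{11}$$

*Let $z^k_\varepsilon,s^k_\varepsilon$ be the iterates (10) for $F_\varepsilon=(1-\varepsilon)F+\varepsilon F'$.*

*(i) For small $\varepsilon>0$ there are indices $k_\varepsilon$ with $s_\varepsilon^{k_\varepsilon}\in Z$, and $s_\varepsilon^{k_\varepsilon}\to\hat s$ as $\varepsilon\to0$.*

*(ii) Suppose that every solution of $\dot s=-\phi(F's)$, $s(0)=\hat s$, lies in $\mathcal V\cap\operatorname{int}Z$ for $0<t\le T$. Then, for one such solution, along a sequence $\varepsilon\to0$ and for suitable indices $l_\varepsilon$,*
$$z_\varepsilon^{l_\varepsilon}-z_\varepsilon^{k_\varepsilon}\to-\int_0^T\Phi(EF's(t))\,dt.$$

*Proof.* (i) Let $\varrho$ be the signed distance to the boundary of $Z$, positive outside. Near $\hat s$,
$$F_\varepsilon s=\beta\nabla\varrho(s)+\varepsilon F's,\qquad\beta=(1-\varepsilon)\kappa\max\{\varrho(s),0\}.$$
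Thus $F_\varepsilon s/(\beta+\varepsilon)$ is close to the segment in (11). The step $\Delta$ taken from $s$ therefore has length $O(\beta+\varepsilon)$, and $-\langle n,\Delta\rangle$ is at least a fixed positive multiple of $\beta+\varepsilon$. By the mean value theorem there are $\kappa_1>0$ and a ball $\mathcal B\subset\mathcal V$ about $\hat s$ such that, for all small $\varepsilon$,

$$\varrho(s+\Delta)\le\varrho(s)-\kappa_1(\|\Delta\|+\varepsilon),\qquad s\in\mathcal B. \tag{12}$$

The unperturbed iterates tend to $\hat s$, and each iterate is continuous in $\varepsilon$. So the perturbed trajectory comes within $o(1)$ of $\hat s$. By (12), it then reaches $Z$ after finitely many steps. The steps before the last have total length $o(1)$, and so does the last one, because it starts within $o(1)$ of $\hat s$.

(ii) From $s_\varepsilon^{k_\varepsilon}$, run (10) with $\varepsilon F'$ in place of $F_\varepsilon$. This is an Euler scheme for the differential equation, with time steps $\varepsilon a_k$. The vector field is continuous and has linear growth. By the Arzelà–Ascoli theorem, a subsequence of the Euler polygons converges uniformly on $[0,T]$ to a solution.

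The polygon agrees with the true trajectory as long as it stays in $\mathcal V\cap Z$, where $F=0$. On a short fixed interval $[0,t_0]$ it stays in $\mathcal B$, and hence in $Z$ by (12). On $[t_0,T]$ it stays in $\mathcal V\cap\operatorname{int}Z$ by uniform convergence. The two therefore agree up to time $T$, and the increments of $z^k_\varepsilon$ form a Riemann sum for the stated integral. □

By homogeneity, (11) is unchanged when $F'\hat s$ is multiplied by a positive number.

### Drift along the Solution Set

Fix an agent $i$, and let $X$ be the space of vectors supported on $\mathcal N_i$. On a shortest path of length 24, take every third vertex, nine in all. Those within distance 3 of $i$ are within distance 6 of each other, so there are at most three of them. This leaves six agents at distance at least 3 from $\mathcal N_i$ and from one another.

Choose vectors $e_1,\dots,e_6$, one supported on each of these agents. By Lemma 3.2(i) we can scale them so that $\langle Ne_j,\Phi(e_j)\rangle=1$. No neighborhood $\mathcal N_l$ meets two of the seven supporting sets. Locality therefore gives, for $x,x'\in X$,

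$$\begin{aligned}\Phi\Big(x+\sum_j\rho_je_j\Big)&=\Phi(x)+\sum_j\rho_j\Phi(e_j),\\ \Big\langle N\Big(x'+\sum_j\rho_j'e_j\Big),\Phi\Big(x+\sum_j\rho_je_j\Big)\Big\rangle&=\langle Nx',\Phi(x)\rangle+\sum_j\rho_j'\rho_j.\end{aligned} \tag{13}$$

In the next proof, $e_1,\dots,e_4$ carry an oscillator that drives the remaining residual around a small copy of a given loop. The direction $e_5$ is used for the restart.

**Lemma 4.4** (No drift). *Let $c$ be a loop in $X\oplus\mathbb Re_6$ and let $m=\operatorname{av}\Phi(c)$. If $\langle Nc(t),m\rangle=0$ for all $t$, then $m=0$.*

*Proof.* Suppose that $m\ne0$. Let the columns of $E_0$ be a basis for the span of the values of $c$, and write $c=E_0(b+Bw^\circ)$. We use (10) with $E=[E_0\ e_1\ \cdots\ e_5]$. Split vectors of $\mathbb R^q$ as $(x,y,\tau)$, with $y\in\mathbb R^4$ and $\tau\in\mathbb R$. By (13) and the hypothesis,

$$\phi(x,y,\tau)=(\phi_0(x),y,\tau),\qquad\operatorname{av}\phi_0(b+Bw^\circ)=E_0^\top N^\top m=0, \tag{14}$$

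where $\phi_0(x)=E_0^\top N^\top\Phi(E_0x)$.

*Step 1: a uniform bound.* The set of $F\in\mathcal F$ with $\langle Fs,s\rangle>0$ on the unit sphere is open and nonempty. Each of its members has a zero by Brouwer's theorem, so its iterates converge. This open set is thus covered by the closed sets $\{F\mid\sup_k\|z^k\|\le\Lambda\}$, $\Lambda\in\mathbb N$. By Baire's theorem it contains a nonempty open set $\mathcal U$ such that, for some $\Lambda$,

$$\|z^k\|\le\Lambda\qquad\text{for all $k$ and all }F\in\mathcal U. \tag{15}$$

*Step 2: some member of $\mathcal U$ stops.* Take $F_0\in\mathcal U$ and a zero $s^\star$ of it. For $\delta>0$ let
$$F_1=(F_0^{-1}+\delta\,\partial\|\cdot\|)^{-1}.$$
This is the resolvent of the maximally monotone operator $F_0^{-1}-\mathrm{Id}+\delta\,\partial\|\cdot\|$, so $F_1\in\mathcal F$. Each value $F_1s$ equals $F_0s'$ for some $s'$ with $\|s'-s\|\le\delta$. Hence $\|F_1s-F_0s\|\le\delta$. Moreover, $F_1$ vanishes on the ball of radius $\delta$ about $s^\star$.

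Let $Z$ be the concentric ball of radius $\delta/2$, and put $F=(1-\kappa)F_1+\kappa(\mathrm{Id}-\Pi_Z)$. For small $\delta,\kappa>0$ we have $F\in\mathcal U$. Since $\langle Fs,s-s^\star\rangle\ge\kappa\|s-\Pi_Zs\|^2$, the zeros of $F$ lie in $Z$. Thus $s^k\to\hat s\in Z$.

If $\hat s$ is on the boundary of $Z$, then $F$ stops there. Otherwise $F$ vanishes near $\hat s$, and Definition 4.2 holds with coefficient zero and any half-space with $\hat s$ on its boundary.

*Step 3: we may assume that $Z$ is a half-space and that $n=(n_x,n_y,n_\tau)$ has $n_\tau\ne0$.* Choose a unit vector $n'$ with $n'_\tau\neq0$, so close to $n$ that $\langle n,\phi(\cdot)\rangle>0$ on $[n,n']$. For small $\delta'>0$ let
$$Z'=\{s\mid\langle n',s-\hat s\rangle\le-\delta'\},\qquad F'=\mathrm{Id}-\Pi_{Z'}.$$
By Lemma 4.3(i), the trajectory of $F_\varepsilon$ enters $Z$ within $o(1)$ of $\hat s$. It then moves along a straight line in the direction $-\phi(n')$, which points strictly into $Z$ near $\hat s$. At each step its distance to $Z'$ is multiplied by $1-\varepsilon a_k\langle n',\phi(n')\rangle$.

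For small $\delta'$ and then small $\varepsilon$, it therefore converges to a boundary point of $Z'$ inside $\mathcal V\cap\operatorname{int}Z$. Near that point $F_\varepsilon=\varepsilon(\mathrm{Id}-\Pi_{Z'})$, and $F_\varepsilon\in\mathcal U$. We replace $F$ by $F_\varepsilon$ and update $\hat s,n,Z,\mathcal V$ accordingly.

*Step 4: an oscillator.* Put $\sigma=9/n_\tau$. Fix $r>0$ such that the closed ball of radius $r(4+|\sigma|)$ about $\hat s$ lies in $\mathcal V$. Let $J$ be the skew-symmetric matrix with $\dot w^\circ=-Jw^\circ$, so that $\|J^{-1}\|=1$. For $\eta>0$ define the affine map
$$\Theta(x,y,\tau)=\big(\eta(b+Bw)+\eta^2x,\ \ w+\eta^2y,\ \ \tau+\sigma\big),\qquad w:=w^\circ(0)+J(y+\eta B^\top x).$$
Its linear part is a skew-symmetric matrix plus a positive diagonal one. Hence $F's=\kappa'r\,\Theta((s-\hat s)/r)$ belongs to $\mathcal F$ for small $\kappa'>0$.

For $\eta=0$ and $\rho\in[0,1]$, equation (14) gives
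$$\big\langle n,\phi(\rho n+(1-\rho)\Theta(0))\big\rangle=\rho\langle n,\phi(n)\rangle+(1-\rho)\big(\langle n_y,w^\circ(0)\rangle+9\big)>0.$$
By continuity, (11) holds for small $\eta$.

Write $s=\hat s+r(x,y,\tau)$ and rescale time by $\kappa'$. The differential equation of Lemma 4.3 becomes
$$\dot x=-\eta\,\phi_0(b+Bw+\eta x),\qquad\dot y=-w-\eta^2y,\qquad\dot\tau=-\tau-\sigma,$$
with zero initial values. Fix $\ell>0$, consider any solution on $[0,\ell/\eta]$, and let $\eta\to0$.

As long as $\|(x,y)\|\le4$, we have $\dot w=-Jw+O(\eta^2)$, and hence $w=w^\circ+O(\eta)$. Uniform continuity and the zero average in (14) then give $x=o(1)$. Also
$$\|y\|=\|J^{-1}(w-w^\circ(0))-\eta B^\top x\|\le2\sqrt2+o(1).$$
So the bound 4 is never reached, and these estimates hold on the whole interval, uniformly over all solutions.

Since $\|(\dot x,\dot y)\|\le4$, we have $\|(x,y)\|\le4\min\{t,1\}\le8(1-e^{-t})$. As $\tau=-\sigma(1-e^{-t})$, it follows that
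$$\langle n,(x,y,\tau)\rangle\le-(1-e^{-t})<0\qquad\text{for }t>0.$$
Thus $s(t)\in\mathcal V\cap\operatorname{int}Z$, and Lemma 4.3(ii) applies.

*Step 5: the contradiction.* By (13), the limiting displacement in Lemma 4.3(ii) is
$$-r\eta\int_0^{\ell/\eta}\Phi\big(E_0(b+Bw+\eta x)\big)\,dt+r\sum_{j=1}^4y_j(\ell/\eta)\Phi(e_j)+r\,\tau(\ell/\eta)\Phi(e_5).$$
The first term tends to $-r\ell m$ as $\eta\to0$. The other terms are bounded independently of $\ell$, and $r$ does not depend on $\ell$ or $\eta$.

Choose $\ell$ large, then $\eta$ small, and finally $\varepsilon$ small. We obtain a map $F_\varepsilon\in\mathcal U$ with two iterates more than $2\Lambda$ apart. This contradicts (15). □

*Proof of Theorem 2.1.* By Lemma 3.2(ii), it remains to show that convergence forces $\Phi$ to be linear. We claim that every loop $c$ in $X$ satisfies

$$\langle N\operatorname{av}c,\ \operatorname{av}\Phi(c)\rangle\ge0. \tag{16}$$

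Let $m=\operatorname{av}\Phi(c)$, and suppose that the left side equals $-\rho^2$ with $\rho>0$. Consider the loop $c'=c-\rho^{-1}\langle Nc,m\rangle e_6$. By (13),
$$m':=\operatorname{av}\Phi(c')=m+\rho\,\Phi(e_6),\qquad\langle Nc'(t),m'\rangle=0,\qquad\langle Ne_6,m'\rangle=\rho\ne0.$$
This contradicts Lemma 4.4 and proves (16).

Now let $\operatorname{av}c=0$ and $x\in X$. Apply (16) to $c\pm\varepsilon x$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives $\langle Nx,\operatorname{av}\Phi(c)\rangle=0$ for all $x\in X$. Lemma 4.4 then yields $\operatorname{av}\Phi(c)=0$.

By Lemma 4.1, $\Phi$ is linear on $X$. Block $i$ of $\Phi(\xi)$ depends only on the component of $\xi$ in $X$, so it is linear on $\mathbb R^p$. Since $i$ was arbitrary, $\Phi$ is linear. □

The following example shows that affine problems cannot replace the construction in Lemma 4.4.

*Example 1.* Let $H=\mathrm{Id}$, $M=0$, $\alpha\equiv1$ and $\Phi=\frac12\nabla\Psi$, where $\Psi(v)=\frac12\sum_i\|v_i\|_4^2$ and $v_i$ is the block of agent $i$. This correction is local and homogeneous. It is nonlinear if some block has dimension at least two, and then Theorem 2.1 shows that it is not convergent under Assumption II.

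Here $R$ is firmly nonexpansive and $\nabla\Psi$ is 3-Lipschitz. Since $\nabla\Psi(v^k)=-2(z^{k+1}-z^k)$ for $v^k=Rz^k$, the descent lemma gives
$$\Psi(v^{k+1})\le\Psi(v^k)-\tfrac12\|v^{k+1}-v^k\|^2.$$
Suppose that $A$ has an affine graph and a zero. Then $R$ is affine, and $v^k$ lies in the range of its linear part, which is the orthogonal complement of the kernel. So for some $\kappa>0$,
$$\|v^{k+1}-v^k\|\,\|v^k\|\ge\kappa\,|\langle v^k,z^{k+1}-z^k\rangle|=\kappa\Psi(v^k).$$
Thus $\Psi(v^k)$ decays geometrically, and $z^k$ converges $R$-linearly to a solution on every such problem.

## 5 Consequences for Primal-Dual Algorithms

We now let the linear coupling vary and keep the costs separable. For minimizing $g(x)+h(Lx)$, the framework [10, Alg. 1] with unit proximal stepsizes computes

$$\begin{aligned}\tilde x&=\operatorname{prox}_g(x-L^\top u)-x,&d_x&=\tilde x-\mu(2-\theta)L^\top\tilde u,\\ \tilde u&=\operatorname{prox}_{h^*}(u+L(x+\theta\tilde x))-u,\qquad&d_u&=\tilde u+(1-\mu)(2-\theta)L\tilde x,\end{aligned} \tag{17}$$

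and moves to $(x,u)+\lambda(d_x,d_u)$. For $\theta\ge0$, $\mu\in[0,1]$ and $\lambda\in(0,2)$, its convergence condition holds whenever $\|L\|$ is small enough.

Write $x=(x_1,x_2)$, where $x_1\in\mathbb R^n$ belongs to one agent, and let $d_1$ be the corresponding block of $d_x$. Suppose that this agent moves by $\lambda\Phi_1(d_1)$ in place of $\lambda d_1$. All other updates are unchanged.

**Theorem 5.1.** *Fix $\theta,\mu,\lambda$ as above and $\delta>0$. Let $g=0$ and let $h$ be the indicator of $\{0\}$, so that the problem is to solve $Lx=0$.*

*(i) Let $\Phi_1(v)=\beta(v)v$, with $\beta$ positive, continuous, scale invariant and nonconstant. Then there is $L\in\mathbb R^{2\times(n+2)}$ with $\|L\|<\delta$ for which some trajectory grows geometrically.*

*(ii) Let $\Phi_1$ be continuous, homogeneous and nonlinear. Then for every $\Lambda$ there is $L\in\mathbb R^{4\times(n+4)}$ with $\|L\|<\delta$ for which a trajectory starting at distance 2 from the solution $(0,0)$ leaves the ball of radius $\Lambda$.*

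*Proof.* Take $L=\varepsilon[\eta B^\top\ \ \Omega]$ with $\Omega\succ0$, and put $\omega=\eta B^\top x_1+\Omega x_2$. Both proximal maps are the identity. The directions in (17) are therefore linear in $(u,\omega)$, with
$$d_x=-\varepsilon(\eta Bu,\Omega u)+O(\varepsilon^2),\qquad d_u=\varepsilon\omega+O(\varepsilon^2).$$
So $(u,\omega)$ evolves by a continuous homogeneous map. Assign the time $\lambda\varepsilon$ to each iteration. As $\varepsilon\to0$ the interpolated trajectories are relatively compact on bounded time intervals, and every limit solves

$$\dot u=\omega,\qquad\dot\omega=-\Omega^2u-\eta^2\chi(u),\qquad\dot x_1=-\eta\,\Phi_1(Bu), \tag{18}$$

where $\chi(u)=B^\top\Phi_1(Bu)$.

5.1(i): Let $u_0(t)=(\cos t,\sin t)$. We first find $B$ with

$$\int_0^{2\pi}\langle\chi(u_0),\dot u_0\rangle\,dt<0. \tag{19}$$

Identify a plane on which $\beta$ is nonconstant isometrically with $\mathbb C$. On its unit circle, $\beta$ has a nonzero Fourier coefficient $\beta_{2k}$ with $k\ge1$. The ellipse $c=e^{\mathrm it}+\frac12e^{-\mathrm it}$ satisfies $\langle c,\dot c\rangle=-\sin2t$. The Fourier coefficient of order $2k$ of $\vartheta\mapsto\int_0^{2\pi}\beta(e^{\mathrm i\vartheta}c)\langle c,\dot c\rangle\,dt$ is therefore
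$$-\beta_{2k}\int_0^{2\pi}\Big(\frac{\zeta+1/2}{1+\zeta/2}\Big)^k\sin2t\,dt,\qquad\zeta=e^{2\mathrm it}.$$
The power is analytic on the closed unit disc, with linear coefficient $3k\,2^{-k-1}$. Hence the integral is nonzero. A suitably rotated and oriented copy $Bu_0$ of the ellipse thus satisfies (19).

Take $\Omega^2=\mathrm{Id}+\eta^2Q$ with $Q$ symmetric. Start from $(u,\omega)=(e,e')$, where $e,e'$ is the standard basis of $\mathbb R^2$. By variation of constants, every solution of (18) satisfies
$$\eta^{-2}\big[(u,\omega)(2\pi)-(1+\eta^2\nu)(e,e')\big]=\big(\pi Qe'+b-\nu e,\ -\pi Qe-b'-\nu e'\big)+o(1)$$
as $\eta\to0$, uniformly for bounded $(Q,\nu)$. Here
$$b=\int_0^{2\pi}\chi(u_0)\sin t\,dt,\qquad b'=\int_0^{2\pi}\chi(u_0)\cos t\,dt.$$
The leading term is an affine bijection from the four parameters $(Q,\nu)$ onto $\mathbb R^4$. Its zero has $2\nu=b_1-b_2'$, which is positive by (19).

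Fix a closed ball about this zero on which $\nu>0$. Choose $\eta$ small and then $\lambda\varepsilon=2\pi/k_0$ with $k_0$ a large integer. Replace $(u,\omega)(2\pi)$ on the left side above by the iterate $(u^{k_0},\omega^{k_0})$. The result is a continuous function of $(Q,\nu)$ that is uniformly close to the affine bijection on the ball. By Brouwer's theorem it has a zero there. For these parameters, homogeneity gives
$$(u^{jk_0},\omega^{jk_0})=(1+\eta^2\nu)^j(e,e'),\qquad j\in\mathbb N.$$
For large $k_0$ we also have $\|L\|<\delta$.

5.1(ii): By Lemma 4.1 there is $B$ with $m=\operatorname{av}\Phi_1(Bw^\circ)\ne0$. Take $\Omega=\operatorname{diag}(1,1,2,2)$ and start from
$$x_1=0,\qquad x_2=(0,1,0,1),\qquad u=(1,0,1,0).$$
For fixed $\ell$, Gronwall's inequality shows that every solution of (18) has $u=w^\circ+O(\eta)$ on $[0,\ell/\eta]$. Hence $x_1(\ell/\eta)\to-\ell m$ as $\eta\to0$. It suffices to choose $\ell>\Lambda/\|m\|$, then $\eta$ small, and then $\varepsilon$ small. □

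In part (i) the values of $\beta$ may lie in an arbitrarily short interval around one. In contrast, for $(\theta,\mu)=(0,\frac12)$ and small $\|L\|$, the agents may use different constant relaxations in $(0,2)$, since this is (2) with $H=\mathrm{Id}$ and a diagonal $S$ satisfying (3). In that case the divergence is caused solely by the dependence of one stepsize on the local residual.
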